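# Limits of Regularization by Unprojected Augmented Conjugate Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace augmentation adds a fixed finite-dimensional space $\mathcal U$ to the search space of an iterative solver. Ramlau, Soodhalter and Hutterer showed that this preserves the regularization property when the solver runs on a projected equation. Their framework also contains unprojected methods such as enriched CGLS, which minimizes the residual over the sum of $\mathcal U$ and the ordinary Krylov subspace.

We show that their theorem does not extend to this method, and we study how much of it survives for compact injective operators. We give a spectral condition on $\mathcal U$ under which the discrepancy principle yields an order optimal regularization. If the singular values are simple or $\dim\mathcal U=1$, the same condition is necessary for mere convergence. For periodic Gaussian blur in one or two dimensions, the discrepancy principle regularizes only if $\mathcal U$ is spanned by singular vectors. We also characterize the single vectors for which some stopping rule regularizes. With exact data and one vector, a subsequence of the iterates always converges. Two suitable vectors make the whole sequence diverge arbitrarily fast, for any solution that is not a finite sum of singular vectors.

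## 1. Introduction

The subject of this paper is whether a regularization method remains one when a few fixed vectors are added to its search space. Such vectors may be recycled from earlier computations, or they may describe expected features of the solution, such as jumps [1, 4, 6]. We consider the equation

$$Tx=y \tag{1.1}$$

with solution $x^\dagger$ and data satisfying $\|y^\delta-y\|\le\delta$. Throughout, $T:\mathcal X\to\mathcal Y$ is a compact injective operator between real Hilbert spaces, $\dim\mathcal X=\infty$, $\|T\|\le1$, and $A=T^*T$.

Ramlau, Soodhalter and Hutterer [16] work in a framework in which approximations are drawn from the sum of a fixed space $\mathcal U$ and an iteratively generated space. They show that the result is a regularization if the iteration is a regularization for the projected operator $(I-Q)T$, where $Q$ projects orthogonally onto $T\mathcal U$. No smoothness of $\mathcal U$ is required.

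As Soodhalter [18] points out, the framework also contains methods that retain the Krylov subspace of the original operator. For conjugate gradients on the normal equations (CGLS), the iterates are then

$$x_m^\delta=\operatorname*{argmin}_{x\in\mathcal U+\mathcal K_m}\|y^\delta-Tx\|,\qquad \mathcal K_m=\operatorname{span}\{A^jT^*y^\delta:0\le j<m\},\quad m\ge0. \tag{1.2}$$

This is the *enriched CGLS* method of Calvetti, Reichel and Shuibi [4]. Related algorithms and numerical comparisons can be found in [5, 10, 15]. For GMRES-type methods, unprojected spaces have been recommended on the grounds that they tolerate a poor choice of $\mathcal U$, such as a misplaced jump [6].

We know of no earlier proof or disproof of the regularization property of (1.2) for general $\mathcal U$. The case $\mathcal U=\{0\}$ is due to Nemirovskii [14]. Kindermann [12] has recently proved order optimality for rational and mixed Krylov spaces, but there every search vector is a function of $A$ applied to $T^*y^\delta$. On the negative side, Seidman [17] showed that least-squares projection onto a suitably constructed sequence of subspaces can diverge; see also [11]. In (1.2) only finitely many vectors can be chosen, and projection onto $\mathcal K_m$ alone converges.

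We find that the answer depends on $\mathcal U$, and that smooth vectors are harmful. Suppose, for example, that $\mathcal U$ is spanned by one vector whose component in the spectral interval $[0,\lambda]$ of $A$ has norm comparable to $\lambda^s$. Then:

- for $0<s<1/2$, the discrepancy principle gives an order optimal regularization;
- for $1/2\le s\le1$, the discrepancy principle fails, but another stopping rule gives a regularization;
- for $s>1$, no stopping rule gives a regularization.

Section 2 recalls the facts on CGLS that we need. Section 3 states the criterion for the discrepancy principle, which is proved in Sections 4 and 5. Section 6 treats arbitrary stopping rules, and Section 7 applies the results to model problems.

## 2. Regularization by conjugate gradients

Let $E_\lambda$ and $F_\lambda$ be the spectral projectors of $A$ and $TT^*$ for $[0,\lambda]$. Then $\|F_\lambda Tx\|\le\sqrt\lambda\,\|E_\lambda x\|$. For a finite-dimensional space $\mathcal S\subset\mathcal X$ put

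$$\Lambda(\mathcal S)=\sup\{\|w\|:w\in\mathcal S,\ \|Tw\|\le1\}.$$

We write $a\asymp b$ if $a/b$ lies between two positive constants.

A stopping rule $m(\delta,y^\delta)$ makes (1.2) a *regularization* if, for every $x^\dagger\in\mathcal X$,

$$\lim_{\delta\to0}\ \sup_{\|y^\delta-Tx^\dagger\|\le\delta}\|x^\delta_{m(\delta,y^\delta)}-x^\dagger\|=0 .$$

Fix $\tau>1$. The *discrepancy principle* stops at the first index $m_*\ge0$ with $\|y^\delta-Tx_{m_*}^\delta\|\le\tau\delta$. We call the method *order optimal* if, for every $\mu>0$, the source condition $x^\dagger=A^\mu w$, $\|w\|\le\rho$, implies that the error is at most

$$C\big(\rho^{1/(2\mu+1)}\delta^{2\mu/(2\mu+1)}+\delta\big),\qquad C=C(T,\mathcal U,\tau,\mu). \tag{2.1}$$

The following results are classical; see [14], [8, Chapter 7] and [9, Chapter 3].

**Theorem 2.1.** *Let $\mathcal U=\{0\}$.*

1. *For exact data the iterates converge to $x^\dagger$.*
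2. *The index $m_*$ is finite, and the discrepancy principle gives an order optimal regularization.*
3. *Suppose $\dim\mathcal K_m=m\ge1$, and let $\theta_1\le\dots\le\theta_m$ be the Ritz values of $A$ on $\mathcal K_m$, so that $\theta_1=\Lambda(\mathcal K_m)^{-2}$. Then the residual equals $\prod_i(I-TT^*/\theta_i)\,y^\delta$, and its norm is at most $\|F_{\theta_1}y^\delta\|$.*

Enlarging $\mathcal U$ cannot increase $m_*$, so $m_*$ is always finite.

## 3. Admissible augmentation spaces

For a finite-dimensional space $\mathcal U\subset\mathcal X$ define

$$\mathcal U_-=\{v\in\mathcal U:Av\in\mathcal U\},\qquad \mathcal W=\mathcal U\ominus(\mathcal U\cap A\mathcal U).$$

Then $\mathcal U=\mathcal W\oplus A\mathcal U_-$. We have $\mathcal W=\{0\}$ exactly when $\mathcal U$ is spanned by eigenvectors of $A$. For $u\in\mathcal X$ and $\gamma>0$ let

$$N_u(\gamma)=\|T(A+\gamma)^{-1}u\|,\qquad L_u(\gamma)=\sqrt\gamma\,\|(A+\gamma)^{-1}u\|.$$

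Both are norms in $u$.

**Definition 3.1.** A subspace is *balanced* if there is $c\ge1$ such that all its elements $u$ satisfy

$$c^{-1}L_u(\gamma)\le N_u(\gamma)\le cL_u(\gamma),\qquad 0<\gamma\le1. \tag{3.1}$$

The space $\mathcal U$ is *admissible* if $\mathcal W$ is balanced.

Condition (3.1) says that the Rayleigh quotient of $A$ at $(A+\gamma)^{-1}u$ is comparable to $\gamma$. Our main result is the following.

**Theorem 3.2.** *Let (1.2) be stopped by the discrepancy principle.*

*(a) If $\mathcal U$ is admissible, the method is an order optimal regularization.*

*(b) If the method is a regularization, then $\operatorname{span}\{u\}$ is balanced for every $u\in\mathcal W$. If, in addition, the singular values of $T$ are simple, then $\mathcal U$ is admissible.*

*In particular, if $\dim\mathcal W\le1$ or the singular values are simple, the method is a regularization if and only if $\mathcal U$ is admissible.*

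We begin with two consequences of the definition. Put

$$G_u(\gamma)=N_u(\gamma)^2+L_u(\gamma)^2=\langle(A+\gamma)^{-1}u,u\rangle .$$

**Lemma 3.3.** *Let $u$ satisfy (3.1) and set $\kappa=1/(1+c^2)$. Then $N_u^2,L_u^2\ge\kappa G_u$ on $(0,1]$, and*

$$t^{-\kappa}G_u(\gamma)\le G_u(t\gamma)\le t^{\kappa-1}G_u(\gamma),\qquad t,\gamma\in(0,1]. \tag{3.2}$$

*If $u\neq0$, then $u\notin\mathcal R(T^*)$.*

*Proof.* The first claim is immediate. It shows that $-\gamma G_u'(\gamma)=L_u(\gamma)^2$ lies between $\kappa G_u(\gamma)$ and $(1-\kappa)G_u(\gamma)$, and integration gives (3.2). Thus $G_u$ is unbounded for $u\ne0$, whereas $G_{T^*h}\le\|h\|^2$. ∎

**Lemma 3.4.** *If $\mathcal U$ is admissible, so is $\mathcal U_-$.*

*Proof.* The space $\mathcal W_-=\mathcal U_-\ominus(\mathcal U_-\cap A\mathcal U_-)$ meets $A\mathcal U_-$ only in $0$. Write $u\in\mathcal W_-$ as $u=w+Av$ with $w\in\mathcal W$ and $v\in\mathcal U_-$. The linear map $u\mapsto w$ is injective, so $\|v\|\le C\|w\|$.

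For $\gamma\le1$ we have $N_{Av},L_{Av}\le\|v\|$, while Lemma 3.3 gives $N_w^2,L_w^2\ge\frac\kappa2\gamma^{-\kappa}\|w\|^2$. Hence $N_u\asymp N_w\asymp L_w\asymp L_u$, uniformly in $u\ne0$, for $\gamma$ below some $\gamma_0>0$. On $[\gamma_0,1]$, condition (3.1) follows by compactness. ∎

## 4. Convergence for admissible spaces

As in Natterer's analysis of projection methods [13], we bound $\Lambda$ on the search space. The difficulty is that $\mathcal K_m$ may approximate elements of $\mathcal U$ well, so that cancellation occurs in $\mathcal U+\mathcal K_m$. The next lemma controls this cancellation.

**Lemma 4.1.** *Let $\mathcal W$ be balanced and $0<\vartheta<1$. Suppose that a finite-dimensional space $\mathcal S\subset\mathcal X$, a vector $r\in\mathcal Y$ and $\gamma\in(0,1]$ satisfy*

$$r\perp T\mathcal S,\qquad \|F_\gamma r\|\le\vartheta\|r\|,\qquad \gamma\Lambda(\mathcal S)^2\le\tfrac12(1-\vartheta^2).$$

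*Then $\Lambda(\mathcal W+A\mathcal S+\operatorname{span}\{T^*r\})\le C\gamma^{-1/2}$, where $C$ depends only on $\vartheta$ and the constant in (3.1).*

*Proof.* Let $w=u+T^*h$ with $u\in\mathcal W$ and $h=ar+Ts$, $s\in\mathcal S$. The Cauchy–Schwarz inequality and $r\perp Ts$ give

$$\|F_\gamma h\|^2\le\big(\vartheta\|ar\|+\sqrt\gamma\,\Lambda(\mathcal S)\|Ts\|\big)^2\le\tfrac12(1+\vartheta^2)\|h\|^2 .$$

Since $N_{T^*h}(\gamma)\ge\frac12\|(I-F_\gamma)h\|$, we get $\|h\|\le C_1N_{T^*h}(\gamma)$ with $C_1^2=8/(1-\vartheta^2)$. For every $\alpha>0$ we also have $N_w(\alpha)\le\|Tw\|/\alpha$ and $N_{T^*h}(\alpha)\le\|h\|$. In particular,

$$\|h\|\le C_1\big(N_u(\gamma)+\|Tw\|/\gamma\big). \tag{4.1}$$

By Lemma 3.3 there is $t\in(0,1)$, independent of $u$ and $\gamma$, with $N_u(t\gamma)\ge2C_1N_u(\gamma)$. Therefore

$$2C_1N_u(\gamma)\le N_u(t\gamma)\le\|h\|+\frac{\|Tw\|}{t\gamma}\le C_1N_u(\gamma)+\Big(C_1+\frac1t\Big)\frac{\|Tw\|}{\gamma}.$$

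Together with (3.1) and (4.1), this bounds $N_u(\gamma)$, $L_u(\gamma)$ and $\|h\|$ by $C\|Tw\|/\gamma$. The claim follows from the identity

$$w=(A+\gamma)^{-1}T^*(Tw+\gamma h)+\gamma(A+\gamma)^{-1}u$$

and $\|(A+\gamma)^{-1}T^*\|\le\gamma^{-1/2}$. ∎

Theorem 3.2(a) is contained in the following statement.

**Proposition 4.2.** *For admissible $\mathcal U$, the quantity*

$$D(\mathcal U)=\delta+\delta\,\Lambda(\mathcal U+\mathcal K_{m_*})+\|x^\delta_{m_*}-x^\dagger\|$$

*tends to zero as $\delta\to0$, uniformly over $\|y^\delta-y\|\le\delta$. Under the source condition it obeys a bound of the form (2.1).*

*Proof.* Put $\vartheta=(\tau+1)/(2\tau)$.

*Step 1: $\mathcal U=\{0\}$.* By Theorem 2.1 it suffices to bound $\delta\Lambda(\mathcal K_M)$ when $M=m_*\ge1$. Let $\eta\in(0,1]$ satisfy

$$\|F_\eta y\|\le(\tau-1)\delta/2, \tag{4.2}$$

and let $r$ be the residual at step $M-1$. Then $\|F_\eta y^\delta\|\le\vartheta\tau\delta<\vartheta\|r\|$. If $M\ge2$, Theorem 2.1(3) forces the smallest Ritz value on $\mathcal K_{M-1}$ to exceed $\eta$. The residual polynomial therefore takes values in $[0,1]$ on $[0,\eta]$. Hence

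$$\|F_\eta r\|\le\vartheta\|r\|,\qquad \eta\Lambda(\mathcal K_{M-1})^2\le1,$$

and both inequalities also hold for $M=1$.

Since $\mathcal K_M=A\mathcal K_{M-1}+\operatorname{span}\{T^*r\}$, Lemma 4.1 with $\mathcal W=\{0\}$ and $\gamma=(1-\vartheta^2)\eta/2$ yields $\delta\Lambda(\mathcal K_M)\le C\delta/\sqrt\eta$.

For any $\epsilon>0$, the choice $\eta=(\delta/\epsilon)^2$ satisfies (4.2) for small $\delta$, because $\|E_\eta x^\dagger\|\to0$. This proves convergence. Under the source condition, $\|F_\eta y\|\le\rho\eta^{\mu+1/2}$, and the choice $\eta=\min\{1,((\tau-1)\delta/(2\rho))^{2/(2\mu+1)}\}$ gives (2.1).

*Step 2: $A\mathcal U=\mathcal U$.* Let $\Pi$ and $Q$ be the orthogonal projectors onto $\mathcal U$ and $T\mathcal U$. Then $T\Pi=QT$, and $\Pi$ commutes with $A$. Thus $\mathcal U+\mathcal K_m$ is the orthogonal sum of $\mathcal U$ and the Krylov space for the data $(I-Q)y^\delta$. The images of these two spaces under $T$ are orthogonal as well.

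Consequently $x_m^\delta$ is $T^{-1}Qy^\delta$ plus the CGLS iterate for $(I-Q)y^\delta$, and the two residuals agree. The first term is within $\delta\Lambda(\mathcal U)$ of $\Pi x^\dagger$. Step 1, applied to the solution $(I-\Pi)x^\dagger$, gives the assertion.

*Step 3: induction on $\dim\mathcal U$.* If $A\mathcal U\ne\mathcal U$, then $\mathcal U_-$ is a proper subspace, and it is admissible by Lemma 3.4. Let $\tilde x_m$ and $M$ be its iterates and stopping index for the same data, and put $\tilde D=D(\mathcal U_-)$. We first show that

$$\delta\Lambda(\mathcal U+\mathcal K_M)\le C\tilde D. \tag{4.3}$$

For $M=0$ this follows from $\tilde D\ge\delta$. Otherwise let $\mathcal S=\mathcal U_-+\mathcal K_{M-1}$ and $r=y^\delta-T\tilde x_{M-1}$. Then $r\perp T\mathcal S$, $\|r\|>\tau\delta$, and $\|T(\tilde x_M-\tilde x_{M-1})\|\le\|r\|$. Thus

$$\|x^\dagger-\tilde x_{M-1}\|\le\|x^\dagger-\tilde x_M\|+\Lambda(\mathcal U_-+\mathcal K_M)\|r\|\le(\tilde D/\delta)\|r\|,$$

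and hence

$$\|F_\gamma r\|\le\delta+\sqrt\gamma\,\|x^\dagger-\tilde x_{M-1}\|\le\big(\tau^{-1}+\sqrt\gamma\,\tilde D/\delta\big)\|r\|.$$

Also $\Lambda(\mathcal S)\le\tilde D/\delta$. Lemma 4.1 therefore applies with $\sqrt\gamma=\epsilon\delta/\tilde D$, where $\epsilon\in(0,1)$ depends only on $\tau$. This proves (4.3), because

$$\mathcal W+A\mathcal S+\operatorname{span}\{T^*r\}=\mathcal U+\mathcal K_M .$$

Finally, $m_*\le M$. So $x^\delta_{m_*}-\tilde x_M$ lies in $\mathcal U+\mathcal K_M$, and its image under $T$ has norm at most $2\tau\delta$. By (4.3), $D(\mathcal U)\le C\tilde D$. ∎

## 5. Divergence for inadmissible spaces

### 5.1. Vectors in the range of $A$

The first obstruction is elementary. It is related to the discontinuity of the CGLS iterates found in [7].

**Proposition 5.1.** *If $\mathcal W\cap\mathcal R(A)\ne\{0\}$, no stopping rule makes (1.2) a regularization.*

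*Proof.* Choose $x^\dagger\ne0$ with $Ax^\dagger\in\mathcal W$. Then $x^\dagger\notin\mathcal U$, since otherwise $Ax^\dagger\in\mathcal U\cap A\mathcal U$. Given $\delta$, take a unit eigenvector $v$ of $A$ with eigenvalue $\lambda\le\delta^2$, and set $y^\delta=T(x^\dagger+v)$.

As $T^*y^\delta=Ax^\dagger+\lambda v$, we have $v\in\mathcal U+\mathcal K_m$ for all $m\ge1$. The residual is then orthogonal to $Tv$, which means that $\langle x_m^\delta-x^\dagger,v\rangle=1$. Since $x_0^\delta\in\mathcal U$, every iterate has error at least $\min\{1,\operatorname{dist}(x^\dagger,\mathcal U)\}$. ∎

### 5.2. Separation of scales

In the remaining case, failure of (3.1) produces vectors $z$ for which $\|z\|$ and $\|Tz\|$ are carried by different parts of the spectrum.

**Lemma 5.2.** *Let $\mathcal W_0$ be finite-dimensional and not balanced, with $\mathcal W_0\cap\mathcal R(A)=\{0\}$. Then there are unit vectors $u_n\in\mathcal W_0$ and positive numbers $\beta_n$ and $\gamma_n\to0$ such that $z_n=(A+\gamma_n)^{-1}u_n$ satisfies $\|z_n\|\to\infty$, $\|Tz_n\|=o(\|z_n\|)$, and*

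$$\|(I-E_{\beta_n})z_n\|=o(\|z_n\|),\qquad \|TE_{\beta_n}z_n\|=o(\|Tz_n\|). \tag{5.1}$$

*Proof.* For a unit vector $u\in\mathcal W_0$ and $z=(A+\gamma)^{-1}u$, put $R_u(\gamma)=\|Tz\|^2/\|z\|^2$. This function is positive and jointly continuous. As $\gamma\to0$ we have $\|z\|\to\infty$, because $u\notin\mathcal R(A)$. Since $\|Tz\|^2\le\|Az\|\|z\|\le\|z\|$, it follows that $R_u(\gamma)\to0$.

By assumption there are unit vectors $u_n$ and $\alpha_n\in(0,1]$ such that $t_n=R_{u_n}(\alpha_n)/\alpha_n$ tends to $\infty$ or to $0$. Compactness forces $\alpha_n\to0$. For large $n$, the intermediate value theorem gives $\gamma_n$ with

$$R_{u_n}(\gamma_n)=\alpha_n,$$

where $\gamma_n<\alpha_n$ in the first case and $\alpha_n<\gamma_n<1$ in the second. Again by compactness, $\gamma_n\to0$. Moreover $\sqrt{\alpha_n}\|z_n\|=\|Tz_n\|\ge\|Tu_n\|/2$, which proves the first two assertions.

Set $\beta_n=t_n^{-1/4}\alpha_n$ and $p_n=(A+\alpha_n)^{-1}u_n$, and drop the index $n$.

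If $t\to\infty$, then $\|Tp\|\le\|Tz\|$, that is, $\|p\|\le t^{-1/2}\|z\|$. For $\lambda>\beta$ we have $(\lambda+\alpha)/(\lambda+\gamma)\le1+t^{1/4}$. Hence

$$\|(I-E_\beta)z\|\le(1+t^{1/4})t^{-1/2}\|z\|,\qquad \|TE_\beta z\|^2\le\beta\|z\|^2=t^{-1/4}\|Tz\|^2 .$$

If $t\to0$, then $\alpha\|p\|\le\gamma\|z\|$, that is, $\alpha\|Tp\|\le t^{1/2}\gamma\|Tz\|$. For $\lambda\le\beta$ we have $\gamma/(\lambda+\gamma)\le1\le(1+t^{-1/4})\alpha/(\lambda+\alpha)$. Hence

$$\|TE_\beta z\|\le(1+t^{-1/4})t^{1/2}\|Tz\|,\qquad \|(I-E_\beta)z\|^2\le\|Tz\|^2/\beta=t^{1/4}\|z\|^2 .$$

In both cases (5.1) follows. ∎

We now place the part of $z_n$ above $\beta_n$ in the solution and the part below $\beta_n$ in the noise. The first part prevents the iteration from stopping, and the next step then inverts the noise exactly.

**Proposition 5.3.** *Assume $\mathcal W\cap\mathcal R(A)=\{0\}$. Let $\mathcal Z$ be the closed span of unit eigenvectors $v_1,v_2,\dots$ of $A$ with eigenvalues $\lambda_1>\lambda_2>\cdots$. If $\mathcal W\cap\mathcal Z$ is not balanced, there is $x^\dagger\in\mathcal Z$ with*

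$$\limsup_{\delta\to0}\ \sup_{\|y^\delta-Tx^\dagger\|\le\delta}\|x_{m_*}^\delta-x^\dagger\|=\infty. \tag{5.2}$$

*Proof.* *Step 1: reductions.* Let $\mathcal V$ consist of the elements of $\mathcal U$ that are finite sums of eigenvectors. The assumption gives $\mathcal U\cap\mathcal R(A)=A\mathcal U_-$, so $A^{-1}\mathcal V\subset\mathcal V$. Thus $A\mathcal V=\mathcal V$ and $\mathcal V\perp\mathcal W$.

If a finite combination of the $v_j$ lies in $\mathcal U$, then by invariance each $v_j$ occurring in it lies in $\mathcal V$. Deleting all such $v_j$ leaves $\mathcal W\cap\mathcal Z$ unchanged, and infinitely many $v_j$ remain. We may therefore assume that no nonzero finite combination of the $v_j$ belongs to $\mathcal U$.

For $B\in\mathbb N$, let $\Omega_B$ be the set of $x\in\mathcal Z$ for which there are $\delta<1/B$ and $y^\delta$ with

$$\|y^\delta-Tx\|<\delta,\qquad\|x^\delta_{m_*}-x\|>B.$$

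This set is open in $\mathcal Z$, and every element of $\bigcap_B\Omega_B$ satisfies (5.2). By Baire's theorem it suffices to show that the closure of $\Omega_B$ contains every vector

$$\bar x=\sum_{j\le d}\xi_jv_j,\qquad d\ge1,\quad\xi_1,\dots,\xi_d\ne0 .$$

Fix $B$ and $\bar x$. A prime will denote the component orthogonal to $v_1,\dots,v_d$.

*Step 2: the data.* Apply Lemma 5.2 to $\mathcal W\cap\mathcal Z$ and put

$$\omega_n=2B/\|z_n\|\to0,\qquad \varepsilon_n=\omega_n\|Tz_n\|\to0 .$$

The sequence $z_n-z_n'$ is bounded. Let $q_n$ be the polynomial of degree at most $d$ with $q_n(0)=1$ and $q_n(\lambda_j)=\omega_n\langle z_n,v_j\rangle/\xi_j$ for $j\le d$. Then $q_n\to q$, where $q(\lambda)=\prod_{j\le d}(1-\lambda/\lambda_j)$. For large $n$, therefore, $0<c\le q_n\le3/2$ on $[0,\lambda_{d+1}]$. Define

$$b_n=\omega_n\sum_{j>d}\frac{\langle z_n,v_j\rangle}{q_n(\lambda_j)}v_j,\qquad \zeta_n=\bar x+b_n,\qquad x_n^\dagger=\bar x+(I-E_{\beta_n})b_n .$$

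We run the method with data $T\zeta_n$ and noise level $\delta_n=2\|T(\zeta_n-x_n^\dagger)\|$. By (5.1),

$$x_n^\dagger\to\bar x,\qquad \|\zeta_n-x_n^\dagger\|\ge\tfrac43B-o(1),\qquad 0<\delta_n=o(\varepsilon_n).$$

For these data, $\mathcal K_m=\operatorname{span}\{A\zeta_n,\dots,A^m\zeta_n\}$. By construction,

$$(A+\gamma_n)q_n(A)\zeta_n=\omega_nu_n\in\mathcal U .$$

The polynomial on the left has degree at most $d+1$ and does not vanish at $0$. Hence $\zeta_n\in\mathcal U+\mathcal K_{d+1}$, and $\zeta_n$ is the iterate at step $d+1$. If $m_*>d$ for all large $n$, then $x_n^\dagger\in\Omega_B$ for all large $n$, and we are done.

*Step 3: no earlier stop.* Suppose that $m_*\le d$ along a subsequence. Then there are $w_n\in\mathcal U$ and polynomials $p_n$ of degree at most $d$, with $p_n(0)=1$, such that

$$\|T(p_n(A)\zeta_n-w_n)\|=o(\varepsilon_n).$$

The components along $Tv_1,\dots,Tv_d$ give $|p_n(\lambda_j)|\le C(\|w_n\|+\varepsilon_n)$ for $j\le d$. By interpolation,

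$$\max_{[0,1]}|p_n-q|\le C(\|w_n\|+\varepsilon_n).$$

The remaining component gives

$$Tw_n'=Tp_n(A)b_n+o(\varepsilon_n). \tag{5.3}$$

By Step 1, $w\mapsto\|Tw'\|$ is a norm on $\mathcal U$. Since $\|Tb_n\|\le C\varepsilon_n$, we obtain $\|w_n\|\le C\varepsilon_n(1+\|w_n\|)$. Thus $\|w_n\|=O(\varepsilon_n)$, and $p_n/q_n\to1$ uniformly on $[0,\lambda_{d+1}]$.

Pass to a subsequence with $w_n/\varepsilon_n\to w$, $u_n\to u$ and $1/\|Tz_n\|\to a\in[0,\infty)$. Dividing (5.3) by $\varepsilon_n$ yields

$$Tz_n'/\|Tz_n\|\to Tw'.$$

Applying $TT^*+\gamma_n$ and using injectivity gives $au'=Aw'$. If $a>0$, the unit vector $u\in\mathcal W$ lies in $\mathcal R(A)$, which is excluded. If $a=0$, then $w'=0$. But in that case $\|Tz_n'\|/\|Tz_n\|\to1$, since $z_n-z_n'$ is bounded. This is again a contradiction. ∎

*Proof of Theorem 3.2(b).* Proposition 5.1 gives $\mathcal W\cap\mathcal R(A)=\{0\}$. For $0\ne u\in\mathcal W$, apply Proposition 5.3 to the closed span of the components of $u$ in the eigenspaces of $A$. If the singular values are simple, apply it to $\mathcal Z=\mathcal X$. ∎

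**Remark 5.4.** Suppose that the singular values are simple, $\mathcal U\cap\mathcal R(A)=\{0\}$, and $\mathcal U$ is not admissible. Then nothing is deleted in Step 1, and (5.2) holds for a residual set of solutions in $\mathcal X$.

## 6. Other stopping rules

We next ask whether a different stopping rule can repair the method. We write $x_m$ for the iterates (1.2) with exact data. One vector and two vectors behave differently, much as the first and second rows of the Padé table do [2, 3].

### 6.1. One augmentation vector

**Proposition 6.1.** *If $\mathcal U=\operatorname{span}\{u\}$, then $\liminf_m\|x_m-x^\dagger\|=0$ for every $x^\dagger$.*

*Proof.* Let $e_m$ be $x^\dagger$ minus the $m$th unaugmented iterate, so that $e_m\to0$. If some $e_m$ vanishes, the claim is clear. Otherwise the vectors $g_i=Ae_i/\|Ae_i\|$, $0\le i\le m$, form an orthonormal basis of $\mathcal K_{m+1}$.

Put $d_m=x^\dagger-x_m$, and choose $c_m$ with $e_m-d_m\in c_mu+\mathcal K_m$. The normal equations give, for $i\le m$,

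$$\langle d_m,Ae_i\rangle=\|Td_m\|^2\le\|Te_m\|^2=\langle e_m,Ae_i\rangle .$$

Thus $0\le\langle d_m,g_i\rangle\le\langle e_m,g_i\rangle$. Let $\Delta_m=\operatorname{dist}(u,\mathcal K_m)$. Splitting $d_m$ along $\mathcal K_{m+1}$ and its orthogonal complement, and then taking $i=m$, we obtain

$$\|d_m\|\le2\|e_m\|+|c_m|\Delta_{m+1},\qquad |c_m\langle u,g_m\rangle|\le\langle e_m,g_m\rangle=\langle x^\dagger,g_m\rangle .$$

Suppose that $|c_m|\Delta_{m+1}\ge\epsilon>0$ for all large $m$. Then

$$\frac{\Delta_m^2}{\Delta_{m+1}^2}=1+\frac{\langle u,g_m\rangle^2}{\Delta_{m+1}^2}\le1+\frac{\langle x^\dagger,g_m\rangle^2}{\epsilon^2}.$$

By Bessel's inequality the product of these ratios converges, so $\lim\Delta_m>0$. Hence $u$ has a nonzero component $u^\perp$ orthogonal to $\overline{\bigcup_m\mathcal K_m}$. That space is $A$-invariant and contains $x^\dagger$, so $|c_m|\|Tu^\perp\|\le\|Td_m\|\to0$. This contradicts $|c_m|\Delta_{m+1}\ge\epsilon$. ∎

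**Theorem 6.2.** *Let $\mathcal U=\operatorname{span}\{u\}$, $u\ne0$. Some stopping rule makes (1.2) a regularization if and only if $u\notin\mathcal R(A)$ or $u$ is an eigenvector of $A$.*

*Proof.* Eigenvectors are covered by Theorem 3.2(a), and all other $u\in\mathcal R(A)$ by Proposition 5.1.

Let $u\notin\mathcal R(A)$, and let $\hat x^\delta$ be the output of unaugmented CGLS with the discrepancy principle. Choose $m(\delta,y^\delta)$ to minimize $\|x_m^\delta-\hat x^\delta\|$ over $0\le m\le1/\delta$. For each $m$ in this range, the resulting error is at most

$$\|x_m^\delta-x^\dagger\|+2\|\hat x^\delta-x^\dagger\|.$$

Fix $m$ such that $Ax^\dagger,\dots,A^mx^\dagger$ are linearly independent. They remain independent when $u$ is added, so $x_m^\delta\to x_m$ as $y^\delta\to y$. The limit superior of the worst-case error is therefore at most $\|x_m-x^\dagger\|$. Every exact-data iterate occurs at such an index, and Proposition 6.1 completes the proof. ∎

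This rule serves only to prove existence, since it uses a second regularization.

### 6.2. Two augmentation vectors

**Theorem 6.3.** *Suppose $x^\dagger$ is not a finite sum of eigenvectors of $A$, and let $\Gamma_0\le\Gamma_1\le\cdots$ be positive. There is a two-dimensional space $\mathcal U$ with $\mathcal U\cap\mathcal R(A)=\{0\}$ such that*

$$\|x_m-x^\dagger\|>\Gamma_m\qquad\text{for all }m\ge0 .$$

*In particular, no stopping rule gives a regularization for this $\mathcal U$.*

*Proof.* For exact data, $x^\dagger\notin\mathcal K_m$ for every $m$. The closure of $\bigcup_m\mathcal K_m$ contains $x^\dagger$ and its normalized eigenspace components. The latter form an orthonormal sequence with eigenvalues tending to zero.

We construct vectors $z_j$, indices $0=n_0<n_1<\cdots$, weights $\epsilon_j$ and tolerances $\omega_j\in(0,1/j]$. At stage $j\ge1$ put

$$B_j=2\Gamma_{n_{j-1}}+\|x^\dagger\|+4,\qquad \epsilon_1=\omega_1=1,\qquad\epsilon_j=\frac{\epsilon_{j-1}\omega_{j-1}}{4B_j}\quad(j\ge2).$$

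From the orthonormal sequence choose $v_j$, with eigenvalue $\lambda_j$, so far out that

$$\lambda_j+\sum_{l<j}\epsilon_l|\langle z_l,v_j\rangle|\le\epsilon_j/j. \tag{6.1}$$

Choose $z_j\in\bigcup_m\mathcal K_m\setminus\mathcal K_{n_{j-1}}$ within distance $1$ of $x^\dagger+B_jv_j$, and let $n_j$ be the least index with $z_j\in\mathcal K_{n_j}$. Then $\|z_j\|\le2B_j$ and $\langle z_j,v_j\rangle\ge1$. The vector $e=z_j-x^\dagger$ has norm at least $B_j-1$. By taking $\lambda_j$ small and the approximation accurate, we can make $\|Te\|$ as small as we wish.

For $j\ge2$ and $n_{j-2}\le m<n_{j-1}$, let $\tilde x$ minimize the residual over the direct sum

$$\mathcal K_m\oplus\operatorname{span}\{z_{j-1}\}\oplus\operatorname{span}\{z_j\}. \tag{6.2}$$

Write $\tilde x=k+cz_j$ with $k\in\mathcal K_{n_{j-1}}$. Comparison with $z_j$ gives

$$\|T(k+(c-1)x^\dagger)\|\le(1+|c|)\|Te\|.$$

The finite-dimensional space $\mathcal K_{n_{j-1}}\oplus\operatorname{span}\{x^\dagger\}$ is fixed before $z_j$ is chosen. We may thus take $\|Te\|$ so small that this inequality forces $|c-1|\le1/2$ and $\|k+(c-1)x^\dagger\|\le1$. Then

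$$\|\tilde x-x^\dagger\|\ge\tfrac12(B_j-1)-1>\Gamma_m .$$

Least-squares solutions depend continuously on a basis. Choose $\omega_j$ so that, for these finitely many $m$, the error still exceeds $\Gamma_m$ when $z_{j-1}$ and $z_j$ in (6.2) are perturbed by at most $\omega_j$. This completes stage $j$.

The weights decrease and satisfy

$$\sum_{l>j}\epsilon_l\|z_l\|\le\epsilon_j\omega_j. \tag{6.3}$$

Let $\mathcal U$ be spanned by $u_1=\sum_{j\text{ odd}}\epsilon_jz_j$ and $u_2=\sum_{j\text{ even}}\epsilon_jz_j$. For $n_{j-2}\le m<n_{j-1}$, the space $\mathcal K_m$ contains $z_1,\dots,z_{j-2}$. By (6.3), $\mathcal U+\mathcal K_m$ is then one of the permitted perturbations of (6.2). This proves the error bound for all $m$.

Finally, suppose $a_1u_1+a_2u_2=Ax$. Testing with $v_j$ for odd $j$ and using (6.1) and (6.3) gives

$$|a_1|\le(\|x\|+2|a_1|+2|a_2|)/j.$$

Hence $a_1=0$, and likewise $a_2=0$. So $\dim\mathcal U=2$ and $\mathcal U\cap\mathcal R(A)=\{0\}$. The last assertion holds because $y^\delta=y$ is allowed for every $\delta$. ∎

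## 7. Model problems

### 7.1. Power-law augmentation vectors

**Proposition 7.1.** *A nonzero subspace on which $\|E_\lambda u\|\asymp\lambda^s\|u\|$, uniformly in $u\neq0$ and $0<\lambda\le1$, is balanced if $0<s<1/2$ and is not balanced if $s\ge1/2$.*

*Proof.* Let $\|u\|=1$. We have $G_u(\gamma)=\int_0^\infty\|E_\lambda u\|^2(\lambda+\gamma)^{-2}\,d\lambda$. For $s\ge1/2$ this is $O(\log(1/\gamma))$ as $\gamma\to0$, which violates (3.2). For $s<1/2$ it is $O(\gamma^{2s-1})$, while for a small fixed $t$,

$$N_u(\gamma)^2,\ L_u(\gamma)^2\ \ge\ \frac t{4\gamma}\|(E_\gamma-E_{t\gamma})u\|^2\ \ge\ c\gamma^{2s-1}.\qquad∎$$

Such a vector lies in $\mathcal R(A)$ exactly when $s>1$. Theorems 3.2 and 6.2 now give the three regimes listed in the introduction.

**Example 7.2.** Let $T$ be the inverse of $-d^2/dt^2$ on $L^2(0,\pi)$ with Dirichlet conditions, and let $\mathcal U$ consist of the polynomials of degree at most $d$. Then the discrepancy principle regularizes if and only if $d\le1$.

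Indeed, $A$ has eigenvalues $j^{-4}$, and an affine function $u$ has sine coefficients $\sqrt{2/\pi}\,(u(0)-(-1)^ju(\pi))/j$. So for $d\le1$, Proposition 7.1 applies with $s=1/8$. For $d\ge2$, the function $T1=t(\pi-t)/2$ belongs to $\mathcal U\cap\mathcal R(T^*)$ but not to $\mathcal R(A)$. Its component in $\mathcal W$ is a nonzero element of $\mathcal R(T^*)$, which violates (3.1) by Lemma 3.3.

### 7.2. Gaussian blur

**Corollary 7.3.** *Suppose the distinct eigenvalues $\lambda_1>\lambda_2>\cdots$ of $A$ satisfy $\inf_j\lambda_{j+1}/\lambda_j=0$. Then (1.2) with the discrepancy principle is a regularization if and only if $\mathcal U$ is spanned by eigenvectors of $A$.*

*Proof.* By Theorem 3.2 it suffices to show that no $u\ne0$ satisfies (3.1). Put $a=\|E_{\lambda_{j+1}}u\|^2$ and $b=\|A^{-1/2}(I-E_{\lambda_{j+1}})u\|^2$. On $[\lambda_{j+1},\lambda_j]$, the function $G_u(\gamma)$ is within a factor $2$ of $\max\{a/\gamma,b\}$.

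Split this interval at its geometric mean. On one of the two parts, the maximum is given by a single expression. There (3.2), with $t=(\lambda_{j+1}/\lambda_j)^{1/2}$, forces $t^{-\kappa}\le4$. This fails for suitable $j$. ∎

The corollary covers Gaussian blur on the circle and isotropic Gaussian blur on the square two-dimensional torus. There the eigenvalues are $e^{-c|k|^2}$, and the integers $|k|^2$ have density zero, hence unbounded gaps.

The solution and the noise in Proposition 5.3 were specially constructed. In our last example the solution is a ramp, the augmentation vector is a step function, and the noise is arbitrary.

**Proposition 7.4.** *On $L^2(0,\pi)$ let $T\sin(j\,\cdot)=e^{-j^2}\sin(j\,\cdot)$ and $x^\dagger(t)=(\pi-t)/\sqrt{2\pi}$. Let $\mathcal U$ be spanned by the indicator function of $(0,\pi/\sqrt2)$. Along a sequence $\delta\to0$, all data with $\|y^\delta-y\|\le\delta$ give*

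$$\|x^\delta_{m_*}-x^\dagger\|\ge c\,(\log(1/\delta))^{3/4},\qquad c>0 .$$

*Proof.* Subscripts denote coefficients in the orthonormal sine basis, and $\lambda_j=e^{-2j^2}$. We have $x^\dagger_j=1/j$, and $\mathcal U$ is spanned by the vector with $u_j=(1-\cos(j\pi/\sqrt2))/j$.

Since $1/\sqrt8$ is a quadratic irrational, its continued fraction denominators $n$ satisfy $\operatorname{dist}(n/\sqrt8,\mathbb Z)\asymp1/n$. Hence $u_n\asymp n^{-3}$. Also $\|u_{\ge n}\|\ge cn^{-1/2}$, because $\max\{ju_j,(j+1)u_{j+1}\}$ is bounded away from zero. Take such an $n$, sufficiently large, and put $\delta=e^{-n^2-n}$.

The vector $b=T^*y^\delta$ satisfies $b_j\ge\lambda_{n-1}/(2n)$ for $j<n$, and $\|b_{\ge n}\|\le C\lambda_n$. On $[0,\lambda_n]$, the Lagrange polynomials for the nodes $\lambda_1,\dots,\lambda_{n-1}$ are bounded by

$$\prod_{l\ne i}\frac{\lambda_l}{|\lambda_l-\lambda_i|}\le\prod_{l\ge1}(1-e^{-l})^{-1}<\infty .$$

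Consequently the first $n-1$ coefficients of $k\in\mathcal K_{n-1}$ can be prescribed freely, and

$$\|k_{\ge n}\|\le Cn^{3/2}\frac{\lambda_n}{\lambda_{n-1}}\|k_{<n}\|\le e^{-n}\|k_{<n}\|. \tag{7.1}$$

Let $k^x,k^u\in\mathcal K_{n-1}$ match the first $n-1$ coefficients of $x^\dagger$ and $u$. By (7.1), there is $a=O(n^2)$ such that $k^x+a(u-k^u)$ matches the first $n$ coefficients of $x^\dagger$. Its residual is at most $\delta+O(n^2)e^{-(n+1)^2}\le\tau\delta$. Hence $m_*\le n-1$.

We can thus write $x^\delta_{m_*}=k+\alpha u$ with $k\in\mathcal K_{n-1}$. The discrepancy principle gives $\|(k+\alpha u-x^\dagger)_{\le n}\|\le(\tau+1)e^{-n}$. By (7.1), $\|k_{\ge n}\|\le Ce^{-n}(1+|\alpha|)$. The $n$th coefficient now yields

$$1/n\le|\alpha|u_n+Ce^{-n}(1+|\alpha|),$$

so $|\alpha|\ge cn^2$. Therefore $\|x_{m_*}^\delta\|\ge|\alpha|\|u_{\ge n}\|-\|k_{\ge n}\|\ge cn^{3/2}$, and the claim follows from $\log(1/\delta)\asymp n^2$. ∎

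## 8. Conclusions

The projection in the regularization theorem of [16] cannot be omitted. For compact injective operators, unprojected augmented CGLS with the discrepancy principle is order optimal for admissible spaces. When the singular values are simple or $\dim\mathcal W\le1$, it fails to regularize for every other space. A single vector in $\mathcal R(A)$ that is not an eigenvector defeats every stopping rule, and two suitable vectors can do so with exact data.

For multiple singular values and $\dim\mathcal W\ge2$, our necessary and sufficient conditions differ in whether the constant in (3.1) is uniform over $\mathcal W$. We have not closed this gap. Hybrid variants with an additional penalty term and GMRES-type variants are not covered by our analysis.
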